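# Learning Optimal Base-Stock Policies from Censored Sales and Covariates by Online Regression on an Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-period newsvendor problem for one product with bounded stock, zero lead time and no fixed ordering cost. Demands and exogenous covariates may be arbitrarily dependent over time, and only sales are observed. The optimal base-stock levels are determined by an index that extends the stockout probability to many periods. We give a stochastic approximation method that learns this index by passing at most one example per selling season to an online least-squares algorithm. Suppose that the index is a function of the observed covariates and the stock position, that this function lies in a given class, and that the regression algorithm has regret at most $\Lambda$ on that class. Then the regret against the optimal policy over $K$ seasons of $\tau$ periods is at most $\tau\sqrt{18K\Lambda}$, in normalized cost units. No density, mixing or Bellman closure condition is needed, and we quantify the effect of misspecification. For finite classes $\mathcal H$, the bound is $O(\tau\sqrt{K\log|\mathcal H|})$. When $K\ge\log_2|\mathcal H|$, this is optimal up to a constant in the worst case over classes, even if demands are observed. For linear classes, recursive least squares attains the optimal worst-case rate up to a logarithmic factor.

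## 1 INTRODUCTION

A common way to manage inventory is to fit a regression model that forecasts the demand distribution from covariates, and then to order up to a quantile of the forecast. The appeal is that the planner may use any model. However, the rule ignores what happens to leftover stock in later periods, and the model is trained on sales that the rule itself has censored.

Kunnumkal and Topaloglu (2008) overcome both problems when demands are independent. Their stochastic approximation method uses only sales and converges to an optimal policy, although the cost is not convex in the base-stock levels. It keeps a separate number for each period, or for each period and price, and its analysis settles these numbers one period at a time. With rich covariates, such a table has to be replaced by a model whose parameters are shared across periods and states, and the induction is no longer available. We ask whether the optimal policy can still be learned, from sales alone and with a model of the planner's choice.

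A two-period example shows the obstacles. Let the holding and lost sales costs be equal. With probability $0.6$, the demand is one in both periods. Otherwise the product is obsolete, both demands are zero, and this is announced after the first period. A unit stocked in the first period sells with probability $0.6$, which exceeds the critical ratio $1/2$, so the quantile rule stocks it. This is a mistake, because an unsold unit is held for two periods. The number to compare with $1/2$ is the expected sales per period on the shelf, which is $0.6/1.4=3/7$. Thus, even an exact forecast is the wrong target. The right target depends on later decisions, and the demand for a unit goes unobserved unless the unit is stocked.

The general form of the number $3/7$ is an index, and it is optimal to order the units whose index exceeds the critical ratio. Our main result, Theorem 4, reduces the control problem to online least-squares regression of this index. In each season, we follow the base-stock policy given by the current estimate, with a randomly lowered critical ratio. We then select one unit of stock and turn its history into at most one regression example. Suppose that the regression class contains the index and that the regression algorithm has regret at most $\Lambda$. With the capacity and the costs normalized, we obtain

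$$\text{Regret over } K \text{ seasons of } \tau \text{ periods}\ \le\ \tau\sqrt{18K\Lambda}.$$

The benchmark is the optimal policy that knows the distribution and sees all past demands. For a given $\Lambda$, the regret per period does not depend on the horizon. Theorem 8 shows that the resulting rate for finite classes cannot be improved. In particular, censoring costs only a constant factor in the worst case.

The result has limits. The covariates must be observed whatever we order, so under censoring they cannot include lost demands. The class must approximate the whole index function, which asks more than approximating the base-stock level at one critical ratio. The method is efficient only when its regression algorithm is. Our optimality statements concern the worst case over classes, and a particular class may admit a better rate. We have not optimized the constants.

Section 2 reviews earlier work. Section 3 develops the method and proves the regret bound. Section 4 specializes it to finite and linear classes, and Section 5 gives the lower bound. Section 6 covers random prices and backlogged demands.

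## 2 RELEVANT LITERATURE

Most learning results for finite-horizon inventory problems assume independent demands. Huh and Rusmevichientong (2014) obtain convergence rates for biased gradient methods under censoring. Han, Fan, Zhang and Zhou (2026) show that the optimal regret with independent censored demands is $\tau\sqrt K$ up to logarithms. Qin, Simchi-Levi and Zhu (2026) study offline information limits. We do not improve on these results for independent demands, where a class with free parameters in every period has a complexity that grows with $\tau$.

Less is known with dependence or covariates. Xie, Ma and Xin (2024) allow arbitrary dependence and give a horizon-free bound on the estimation error per period. Their data are uncensored and their benchmark is the best fixed sequence of base-stock levels. Chen, Hu and Zhao (2024) analyze policy gradient methods for Markov-modulated demands under regularity conditions. Ding, Huh and Rong (2024) give stochastic gradient methods for a censored, feature-based demand model. To our knowledge, no earlier result gives a regret bound against the optimal multi-period policy that allows censoring, arbitrary serial dependence and a general function class together.

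The reduction of a decision problem to online regression follows Foster and Rakhlin (2020). Our random critical ratio is a version of the inverse gap weighting that they take from Abe and Long (1999). Zhang et al. (2023) extend this approach to feedback graphs, which include single-period censoring. Atsidakou et al. (2022) use regression for Pandora's box when only the reservation values are realizable. In these works, the quantity being learned is a statistic of a single outcome. Ours is defined through its own future values.

We use two classical structural ideas. The first is the decomposition of stock into units, as in Muharremoglu and Tsitsiklis (2008). The second is the representation of Bank and El Karoui (2004), which is closely tied to the index of Gittins (1979). Lemma 1 is a discrete-time form of this representation and we do not claim it as new. The step direction of Kunnumkal and Topaloglu (2008) can be read as the residual of the same representation, written for stock levels. That observation is our starting point. Tsitsiklis and Van Roy (1999) prove convergence with linear approximations of value functions in optimal stopping, and Dhankhar, Mishra and Bodas (2024) learn Gittins indices through Q-functions, with a convergence proof in the tabular case. Our method keeps no value function. Its analysis rests on the two sample-path inequalities in Lemmas 2 and 3.

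## 3 MULTI-PERIOD NEWSVENDOR PROBLEM WITH COVARIATES AND CENSORED DEMANDS

A season consists of the periods $\{1,\dots,\tau\}$. We measure stock so that the storage capacity is one. In period $t$, we observe a covariate $\xi_t$ and raise the stock from $q_t$ to $y_t\in[q_t,1]$, where $q_1=0$. A demand $d_t\ge0$ occurs and leaves $q_{t+1}=[y_t-d_t]^+$. The profit in period $t$ is

$$\int_0^{y_t}[R_t(u)-c]\,du. \tag{1}$$

Here $c\in[0,1]$ is known, and $R_t:[0,1)\to[0,1]$ is a random, nonincreasing, right-continuous function. We observe only the sales $\min\{y_t,d_t\}$ and the values $R_t(u)$ for $u<y_t$.

The newsvendor problem with holding cost $h$ and lost sales cost $b$ corresponds to $R_t(u)=\mathbf 1(u<d_t)$ and $c=h/(h+b)$. Indeed, its cost $h[y_t-d_t]^++b[d_t-y_t]^+$ equals $b\,d_t$ minus $h+b$ times (1), and sales reveal $R_t(u)$ for $u<y_t$.

The sequence $(\xi_1,d_1,R_1,\dots,\xi_\tau,d_\tau,R_\tau)$ has an arbitrary joint distribution that is not affected by the orders within the season. The covariate lies in a standard Borel space and may include $t$ and all earlier covariates. We let $\mathcal F_t$ be generated by this sequence up to and including $\xi_t$, and we fix regular conditional distributions given each $\mathcal F_t$. A policy chooses $y_t$ as an $\mathcal F_t$-measurable quantity, possibly with independent randomization. We let $V$ be the largest expected total profit of any policy.

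It is convenient to follow individual units. Let $D_t=d_1+\dots+d_{t-1}$. We say that unit $z\ge0$ has *position* $z-D_t$ in period $t$, and we define

$$I(z)=\{t:0\le z-D_t<1\},\qquad S(z)=\{t:0\le z-D_t<y_t\}.$$

The set $I(z)$ is an interval of periods, and $S(z)$ consists of the periods in which the unit is in stock. Since $y_{t+1}\ge y_t-d_t$, the set $S(z)$ is a final segment of $I(z)$. When these sets are nonempty, we write $\iota(z)$ and $\sigma(z)$ for their respective first elements. For bounded functions $\psi_t(\cdot)$, a change of variables gives

$$\langle\psi\rangle:=\sum_{t=1}^\tau\int_0^{y_t}\psi_t(u)\,du=\int\sum_{t\in S(z)}\psi_t(z-D_t)\,dz,\qquad \int|I(z)|\,dz=\tau. \tag{2}$$

Consider a family $x=\{x_t(\cdot)\}$ of nonincreasing functions from $[0,1)$ to $[0,1]$. For a threshold $C$, the *base-stock policy* $(x,C)$ sets

$$r_t=\sup\{u\in[0,1):x_t(u)>C\},\qquad y_t=\max\{q_t,r_t\},$$

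with $\sup\emptyset=0$. If $t\in I(z)$ and unit $z$ was not in stock in period $t-1$, then its position is at least $q_t$. It therefore enters the stock exactly when its position is below $r_t$. Hence, on each sample path and for all but finitely many $z$,

$$S(z)\text{ begins at the first }t\in I(z)\text{ with }x_t(z-D_t)>C, \tag{3}$$

and $S(z)$ is empty if there is no such $t$.

For $t\le s$ in $I(z)$, we let $M^x_{t,s}(z)=\max_{t\le i\le s}x_i(z-D_i)$ and $M^x_{s+1,s}(z)=0$. Taking $z=u+D_t$, we define

$$A^x_t(u)=\sum_{s\in I(z),\,s\ge t}\big[x_t(u)-M^x_{t+1,s}(z)\big]^+=\sum_{s\in I(z),\,s\ge t}\big[M^x_{t,s}(z)-M^x_{t+1,s}(z)\big]. \tag{4}$$

We let $N_t(u)$ be the number of terms in this sum. It is the number of periods that a unit stocked at position $u$ in period $t$ spends on the shelf. The *index* is the family $\gamma=\{\gamma_t(\cdot)\}$, with $\gamma_t(\cdot)$ being $\mathcal F_t$-measurable, that satisfies

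$$\mathbb E\{A^\gamma_t(u)\,|\,\mathcal F_t\}=\mathbb E\{R_t(u)\,|\,\mathcal F_t\}\quad\text{for all } t \text{ and } u. \tag{5}$$

The following lemma shows that the index exists and determines an optimal policy.

**Lemma 1** *Equation (5) has a unique solution with values in $[0,1]$, and each $\gamma_t(\cdot)$ is nonincreasing. The expected total profit of any policy is*

$$\mathbb E\int\sum_{s\in S(z)}\big[M^\gamma_{\sigma(z),s}(z)-c\big]\,dz. \tag{6}$$

*The base-stock policy $(\gamma,c)$ is optimal, and*

$$V=\mathbb E\int\sum_{s\in I(z)}\big[M^\gamma_{\iota(z),s}(z)-c\big]^+dz. \tag{7}$$

**Proof** Suppose that $\gamma_{t+1},\dots,\gamma_\tau$ have been constructed and are nonincreasing. View the left side of (5) as a function of the unknown $\lambda=\gamma_t(u)\in[0,1]$. The term $s=t$ in (4) equals $\lambda$. The function is therefore continuous and strictly increasing, equals zero at $\lambda=0$, and is at least one at $\lambda=1$. So (5) has a unique root, which is jointly measurable in $u$ and the history.

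Increasing $u$ can only add terms to (4) and lower the maxima $M^\gamma_{t+1,s}$. It thus raises the left side of (5) for fixed $\lambda$, while it lowers the right side. Hence $\gamma_t(\cdot)$ is nonincreasing.

For any policy, $y_t$ is $\mathcal F_t$-measurable once we condition on the randomization. Thus (5) gives $\mathbb E\langle R\rangle=\mathbb E\langle A^\gamma\rangle$. Summing the second form of (4) over $t\in S(z)$ gives $\sum_{s\in S(z)}M^\gamma_{\sigma(z),s}(z)$, so (6) follows from (2).

The integrand in (6) is at most the integrand in (7). Under the policy $(\gamma,c)$, (3) shows that $s\in S(z)$ exactly when $M^\gamma_{\iota(z),s}(z)>c$. In that case $M^\gamma_{\sigma(z),s}(z)=M^\gamma_{\iota(z),s}(z)$, so the integrands agree. $\square$

In the newsvendor problem with independent and identically distributed demands, $\gamma_t(u)=\mathbb P\{d_t>u\}$ solves (5), because all terms with $s>t$ vanish. If the covariate is a Markov state for the demand process, then $\gamma_t(u)$ is a function of $(t,\xi_t,u)$. The example in Section 1 has $\gamma_1(u)=3/7$.

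We now turn to learning over $K$ seasons. The distribution of season $k$ is unknown. It may vary with $k$ and may depend on the earlier seasons, but not on the random numbers that we draw in season $k$. We use $\mathbb E_k$ for expectations given the earlier seasons and the distribution of season $k$, and $V^k$ for the optimal profit under this distribution. We let

$$\text{Regret}(K)=\mathbb E\sum_{k=1}^K\big[V^k-\text{profit in season }k\big].$$

We call a measurable function $f(\xi,u)$ *admissible* if it has values in $[0,1]$ and is nonincreasing in $u$. Let $\mathcal H$ be a class of admissible functions. A *regression algorithm* maintains an admissible predictor and updates it whenever it receives an example $(\xi,u,\ell)$ with label $\ell\in[-30,31]$. Let $f_j$ be its predictor just before the $j$-th example $(\xi^j,u^j,\ell^j)$. It has *regret at most $\Lambda$ on $\mathcal H$* if

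$$\sum_j\Big\{[f_j(\xi^j,u^j)-\ell^j]^2-[g(\xi^j,u^j)-\ell^j]^2\Big\}\le\Lambda \tag{8}$$

for all $g\in\mathcal H$ and all sequences of at most $K$ examples. Our method uses such an algorithm and a parameter $\kappa>0$.

**Algorithm 1**

**Step 1.** Initialize the regression algorithm and set $k=1$.

**Step 2.** Let $f$ be the current predictor and put $x_t(u)=f(\xi_t,u)$. Draw $U$ uniformly from $(0,1)$ and set $C=c-(1/U-1)/\kappa$. Follow the base-stock policy $(x,C)$ during season $k$.

**Step 3.** Independently draw $s$ uniformly from $\{1,\dots,\tau\}$, draw $u$ and $\lambda$ uniformly from $[0,1)$, and toss a fair coin. If $u\ge y_s$, then go to Step 5. Otherwise, consider the unit at position $u$ in period $s$.

**Step 3.a.** On heads, if $R_s(u)>\lambda$, then form the example $(\xi_s,\,u,\,x_s(u)+30)$.

**Step 3.b.** On tails, find the latest period $t\le s$ in which this unit was in stock at a position $u'$ with $x_t(u')>\lambda$. If there is one, then form the example $(\xi_t,\,u',\,x_t(u')-30)$.

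**Step 4.** If an example $(\xi,\bar u,\ell)$ was formed, then pass it to the regression algorithm with probability $1-f(\xi,\bar u)/3$.

**Step 5.** If $k<K$, then increase $k$ by one and return to Step 2.

Censored data suffice for Step 3.b. A unit at position $u$ in period $t$ was in stock in period $t-1$ exactly when $u<q_t$. In that case there was no stockout in period $t-1$, so $d_{t-1}$ and the earlier position $u+d_{t-1}$ are known. Steps 3 and 4 take $O(\tau)$ evaluations of $f$ and at most one regression update.

### 3.1 PRELIMINARIES

This subsection concerns two fixed sequences $x_1,\dots,x_s$ and $x^*_1,\dots,x^*_s$ in $[0,1]$. They will be the estimated and true indices of one unit up to period $s$. We let

$$M_t=\max_{t\le i\le s}x_i,\qquad M_{s+1}=0,\qquad a_t=M_t-M_{t+1}=[x_t-M_{t+1}]^+,$$

and define $M^*_t$ and $a^*_t$ in the same way from $x^*$. We write

$$\Delta_t=x_t-x_t^*,\qquad e_t=M_t-M_t^*,\qquad \delta_t=a_t-a^*_t=e_t-e_{t+1}.$$

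The central quantity is

$$G_t=\sum_{i=t}^s(3-x_i)\,\delta_i\,\Delta_i. \tag{9}$$

Its individual terms can be negative. The next lemma shows that the sum nevertheless controls several measures of error, with constants that do not depend on $s$.

**Lemma 2** *For all $t=1,\dots,s$, we have*

$$e_t^2+\sum_{i=t}^s\delta_i^2+\sum_{i=t}^sa^*_i(M_i-x_i)\le G_t, \tag{10}$$

$$\Delta_s^2+\sum_{i=t}^sa_i\Delta_i^2\le4\,G_t. \tag{11}$$

**Proof** Let $\eta_i=a_i(M^*_i-x^*_i)+a^*_i(M_i-x_i)\ge0$. We have $\Delta_i=e_i-(M_i-x_i)+(M_i^*-x_i^*)$, as well as $a_i(M_i-x_i)=0$ and $a^*_i(M^*_i-x^*_i)=0$. Therefore,

$$\delta_i\Delta_i=\delta_ie_i+\eta_i=\tfrac12(e_i^2-e_{i+1}^2)+\tfrac12\delta_i^2+\eta_i. \tag{12}$$

We split the weight as $3-x_i=(3-M_i)+(M_i-x_i)$. Since $|\Delta_i|\le1$, the second part satisfies

$$(M_i-x_i)\,\delta_i\Delta_i=-a_i^*(M_i-x_i)\,\Delta_i\ge-\eta_i.$$

For the first part, let $\Phi_i=(3-M_i)e_i^2$. Then $(3-M_i)(e_i^2-e_{i+1}^2)=\Phi_i-\Phi_{i+1}+a_ie_{i+1}^2$. Using (12) and $3-M_i\ge2$, we obtain

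$$(3-x_i)\,\delta_i\Delta_i\ge\tfrac12(\Phi_i-\Phi_{i+1})+B_i,\qquad B_i:=\tfrac12a_ie_{i+1}^2+\delta_i^2+\eta_i.$$

Since $\Phi_{s+1}=0$ and $\Phi_t\ge2e_t^2$, summing gives

$$G_t\ge e_t^2+\sum_{i=t}^sB_i, \tag{13}$$

which implies (10).

If $a_i>0$, then $x_i=M_i$, so that $\Delta_i=e_{i+1}+\delta_i+(M_i^*-x_i^*)$. The Cauchy–Schwarz inequality gives

$$\Delta_i^2\le4\big[\tfrac12e_{i+1}^2+\delta_i^2+(M_i^*-x_i^*)^2\big].$$

Both $a_i$ and $M_i^*-x_i^*$ lie in $[0,1]$, so $a_i\Delta_i^2\le4B_i$. This also holds when $a_i=0$. For $i=s$, we have $\Delta_s=\delta_s$, so that $(1+a_s)\Delta_s^2\le4B_s$. Summing these bounds and using (13) gives (11). $\square$

The decreasing weight $3-x_i$ creates the term $a_ie_{i+1}^2$ in $B_i$, and this term is what makes (11) free of the horizon. Step 4 of Algorithm 1 implements the weight.

The next lemma deals with censoring. If a unit enters the stock in period $\sigma$, then the data bear only on $G_\sigma$. The lemma shows that, under the random threshold, this also accounts for the profit lost by not stocking the unit earlier.

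**Lemma 3** *Let $C$ be distributed as in Step 2, and let $\sigma$ be the first $t\le s$ with $x_t>C$. If there is no such $t$, then let $\sigma=\infty$ and $G_\infty=0$. Taking expectations over $C$, we have*

$$[M_1^*-c]^+-\mathbb E\{\mathbf 1(\sigma\le s)(M^*_\sigma-c)\}\le\frac9{4\kappa}+2\kappa\,\mathbb E\{G_\sigma\}.$$

**Proof** Let $\pi(v)=\mathbb P\{C<v\}=1/(1+\kappa[c-v]^+)$ and $P_t=\max_{i\le t}x_i$. Then $\mathbb P\{\sigma\le t\}=\pi(P_t)$.

If $\sigma\le s$, then $M_\sigma=M_1$, so that $M^*_\sigma=M_1-e_\sigma$. By (10), we have $e_\sigma\le\kappa e_\sigma^2+1/(4\kappa)\le\kappa G_\sigma+1/(4\kappa)$. We also have $\pi(M_1)(M_1-c)\ge[M_1-c]^+-1/\kappa$. Therefore,

$$\mathbb E\{\mathbf 1(\sigma\le s)(M^*_\sigma-c)\}\ge[M_1-c]^+-\frac5{4\kappa}-\kappa\,\mathbb E\{G_\sigma\}. \tag{14}$$

Let $Q=\max\{M_1,c\}$. Since $[M_1^*-c]^+-[M_1-c]^+\le[M_1^*-Q]^+$, it remains to show that

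$$[M_1^*-Q]^+\le\frac1\kappa+\kappa\,\mathbb E\{G_\sigma\}. \tag{15}$$

We may assume that $M_1^*>Q$. For $\lambda\in[Q,M_1^*)$, let $i(\lambda)$ be the last $i\le s$ with $x_i^*>\lambda$. Thus $i(\lambda)=i$ only if $\lambda\in[M^*_{i+1},M^*_i)$, which is an interval of length $a_i^*$.

For every $i$, we have $M_1-P_i\le M_i-x_i$. This is clear if $P_i=M_1$. Otherwise $M_i=M_1$, and it follows from $P_i\ge x_i$. Hence

$$\lambda-P_{i(\lambda)}\le(\lambda-M_1)+(M_{i(\lambda)}-x_{i(\lambda)}). \tag{16}$$

When $\sigma\le s$, the condition $\sigma\le i(\lambda)$ is equivalent to $\lambda<M^*_\sigma$. Integrating (16) over these values of $\lambda$ and using $Q\ge M_1=M_\sigma$, we obtain

$$\int_Q^{M_1^*}\mathbf 1(\sigma\le i(\lambda))\,(\lambda-P_{i(\lambda)})\,d\lambda\le\tfrac12e_\sigma^2+\sum_{i=\sigma}^sa_i^*(M_i-x_i)\le G_\sigma,$$

where the last step is (10). When $\sigma=\infty$, both the integral and $G_\sigma$ are zero. Taking expectations yields

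$$\mathbb E\{G_\sigma\}\ge\int_Q^{M_1^*}\pi(P_{i(\lambda)})\,(\lambda-P_{i(\lambda)})\,d\lambda.$$

The integrand is nonnegative. If $\lambda\ge Q+1/\kappa$, then $\lambda-P_{i(\lambda)}\ge1/\kappa+[c-P_{i(\lambda)}]^+$, so the integrand is at least $1/\kappa$. Thus $\kappa\,\mathbb E\{G_\sigma\}\ge M_1^*-Q-1/\kappa$, which is (15). $\square$

### 3.2 REGRET BOUND

Let $\gamma$ be the index of season $k$. We measure the error of a function $g\in\mathcal H$ in this season by

$$\mathcal E_k(g)=\frac1\tau\,\mathbb E_k\sum_{t=1}^\tau\int_0^1N_t(u)\,[g(\xi_t,u)-\gamma_t(u)]^2\,du.$$

This is a mean squared error weighted by time on the shelf. We say that the index is *realizable* in $\mathcal H$ if some $g\in\mathcal H$ has $\mathcal E_k(g)=0$ for all $k$. The following theorem is our main result.

**Theorem 4** *Assume that the regression algorithm has regret at most $\Lambda>0$ on $\mathcal H$. For all $\kappa>0$ and $g\in\mathcal H$, Algorithm 1 satisfies*

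$$\text{Regret}(K)\le\frac{9\tau K}{4\kappa}+2\kappa\tau\Big[\Lambda+47\,\mathbb E\sum_{k=1}^K\mathcal E_k(g)\Big].$$

*In particular, if the index is realizable in $\mathcal H$ and $\kappa=\sqrt{9K/(8\Lambda)}$, then $\text{Regret}(K)\le\tau\sqrt{18K\Lambda}$.*

**Proof** Consider season $k$. For each unit $z$ and each $s\in I(z)$, we apply the notation of Section 3.1 to the sequences $x_t(z-D_t)$ and $\gamma_t(z-D_t)$ over $t=\iota(z),\dots,s$. We write $a_{t,s}(z)$, $\delta_{t,s}(z)$ and $G_{t,s}(z)$ for the resulting quantities, and let

$$\mathcal G^k=\int\sum_{s\in S(z)}G_{\sigma(z),s}(z)\,dz.$$

Let $X^k$ be the term that season $k$ contributes to the sum in (8), with $X^k=0$ if no example is passed. Lemmas 5 and 6 below show that the conditional expected regret in season $k$ is at most

$$\frac{9\tau}{4\kappa}+2\kappa\,\mathbb E_k\{\mathcal G^k\}\le\frac{9\tau}{4\kappa}+2\kappa\tau\big[\mathbb E_k\{X^k\}+47\,\mathcal E_k(g)\big].$$

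By (8), we have $\sum_kX^k\le\Lambda$ on every sample path. Summing over $k$ and taking expectations gives the result. $\square$

The first of the two lemmas bounds the regret by $\mathcal G^k$.

**Lemma 5** *We have $V^k-\mathbb E_k\{\text{profit in season }k\}\le9\tau/(4\kappa)+2\kappa\,\mathbb E_k\{\mathcal G^k\}$.*

**Proof** By (6) and (7), the left side equals

$$\mathbb E_k\int\sum_{s\in I(z)}\Big\{\big[M^\gamma_{\iota(z),s}(z)-c\big]^+-\mathbf 1(s\in S(z))\big[M^\gamma_{\sigma(z),s}(z)-c\big]\Big\}\,dz.$$

We condition on the covariates, the demands and the functions $R_t$ of the whole season. This fixes $I(z)$ and both sequences of indices, and it leaves the distribution of $C$ unchanged. By (3), $\sigma(z)$ is the first passage time in Lemma 3, apart from a set of $z$ with measure zero. We apply that lemma to each pair $(z,s)$ and use $\int|I(z)|\,dz=\tau$. $\square$

The second lemma bounds $\mathcal G^k$ by the excess squared loss on the example.

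**Lemma 6** *We have $\mathbb E_k\{\mathcal G^k\}\le\tau\,[\mathbb E_k\{X^k\}+47\,\mathcal E_k(g)]$.*

**Proof** We drop the superscript $k$ and define

$$w_t(u)=3-x_t(u),\qquad\Delta_t(u)=x_t(u)-\gamma_t(u),\qquad\varepsilon_t(u)=g(\xi_t,u)-\gamma_t(u).$$

We first find the distribution of the example, given the season and $C$. An example from Step 3.a is passed at $(t,u)$ with density $w_t(u)R_t(u)/(6\tau)$ on $u<y_t$. It gives $X=-60(\Delta-\varepsilon)-(\Delta-\varepsilon)^2$, evaluated at $(t,u)$.

In Step 3.b, suppose that we drew unit $z$ and period $s$. A period $t\in S(z)$ with $t\le s$ is selected when $M^x_{t+1,s}(z)\le\lambda<x_t(z-D_t)$, which has probability $a_{t,s}(z)$. Summing over $s$ and using (2) and (4), such an example is passed at $(t,u)$ with density $w_t(u)A^x_t(u)/(6\tau)$ on $u<y_t$. It gives $X=60(\Delta-\varepsilon)-(\Delta-\varepsilon)^2$. Therefore,

$$6\tau\,\mathbb E_k\{X\}=60\,\mathbb E_k\big\langle w(A^x-R)(\Delta-\varepsilon)\big\rangle-\mathbb E_k\big\langle w(A^x+R)(\Delta-\varepsilon)^2\big\rangle. \tag{17}$$

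Given $C$, the quantities $y_t$, $w_t$, $\Delta_t$ and $\varepsilon_t$ are $\mathcal F_t$-measurable. By (5), we may replace $R$ with $A^\gamma$ in the first term of (17). Along unit $z$, we have $A_t^x-A_t^\gamma=\sum_{s\ge t}\delta_{t,s}(z)$. Since $S(z)$ is a final segment of $I(z)$, exchanging the sums over $t$ and $s$ gives

$$\big\langle w(A^x-A^\gamma)\Delta\big\rangle=\mathcal G. \tag{18}$$

Next, we have $w\,|\delta_{t,s}|\,|\varepsilon|\le\frac12\delta_{t,s}^2+\frac92\varepsilon^2$. The same exchange of sums and (10) give

$$\big\langle w(A^x-A^\gamma)\varepsilon\big\rangle\le\tfrac12\,\mathcal G+\tfrac92\big\langle N\varepsilon^2\big\rangle. \tag{19}$$

For the second term of (17), the bound $R\le1$ and (11) give $\langle(A^x+R)\Delta^2\rangle\le4\mathcal G$. We also have $A^x+R\le2N$, $w\le3$ and $(\Delta-\varepsilon)^2\le2\Delta^2+2\varepsilon^2$. Hence

$$\big\langle w(A^x+R)(\Delta-\varepsilon)^2\big\rangle\le24\,\mathcal G+12\big\langle N\varepsilon^2\big\rangle. \tag{20}$$

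Substituting (18)–(20) into (17) yields

$$6\tau\,\mathbb E_k\{X\}\ge6\,\mathbb E_k\{\mathcal G\}-282\,\mathbb E_k\langle N\varepsilon^2\rangle.$$

The result follows because $\mathbb E_k\langle N\varepsilon^2\rangle\le\tau\,\mathcal E_k(g)$. $\square$

## 4 FINITE AND LINEAR CLASSES

We combine Theorem 4 with two standard regression algorithms.

For a finite class $\mathcal H$, the *exponentially weighted average* predicts with the mixture of the members of $\mathcal H$ whose weights are proportional to $\exp(-\text{cumulative squared loss}/1922)$. Mixtures of admissible functions are admissible.

A *linear class* consists of the functions $\theta^\top\phi(\xi,u)$ for $\theta\in\Theta$. We assume that $\|\phi\|\le1$, that $\Theta\subset\mathbb R^m$ is closed and convex with diameter at most $B$, and that all of these functions are admissible. We use *projected recursive least squares*, a form of the online Newton step of Hazan, Agarwal and Kale (2007). It starts from any $\theta_1\in\Theta$ and $H_0=B^{-2}\,\mathrm{Id}$. Given the $j$-th example, with feature vector $\phi_j$, it sets $H_j=H_{j-1}+\phi_j\phi_j^\top$. It then takes $\theta_{j+1}$ to be the projection of

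$$\theta_j-H_j^{-1}\phi_j\,(\theta_j^\top\phi_j-\ell^j)$$

onto $\Theta$ in the norm $\|v\|_{H_j}=\sqrt{v^\top H_jv}$.

**Proposition 7** *Assume that the index is realizable in $\mathcal H$, and choose $\kappa$ as in Theorem 4 with the value of $\Lambda$ given below.*

*(a) If $2\le|\mathcal H|<\infty$, then the exponentially weighted average has $\Lambda=1922\log|\mathcal H|$, and*

$$\text{Regret}(K)\le186\,\tau\sqrt{K\log|\mathcal H|}.$$

*(b) If $\mathcal H$ is a linear class, then projected recursive least squares has $\Lambda=1+961\,m\log(1+KB^2/m)$, and*

$$\text{Regret}(K)\le\tau\sqrt{18K\,\big[1+961\,m\log(1+KB^2/m)\big]}.$$

**Proof** Predictions and labels differ by at most $31$. On this range, the function $v\mapsto\exp(-\alpha(v-\ell)^2)$ is concave for $\alpha=1/(2\cdot31^2)=1/1922$. For any loss with this concavity property, the exponentially weighted average with rate $\alpha$ has regret at most $\log|\mathcal H|/\alpha$; see Section 3.3 of Cesa-Bianchi and Lugosi (2006). This proves (a).

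For (b), fix $\theta\in\Theta$. Let $\nu_j=\theta_j^\top\phi_j-\ell^j$ and $v_j=\phi_j^\top(\theta_j-\theta)$. The $j$-th term of (8) is $2\nu_jv_j-v_j^2$. Since the projection does not increase the distance to $\theta$,

$$\|\theta_{j+1}-\theta\|_{H_j}^2\le\|\theta_j-\theta\|_{H_{j-1}}^2+v_j^2-2\nu_jv_j+\nu_j^2\,\phi_j^\top H_j^{-1}\phi_j.$$

Summing over $j$ bounds the left side of (8) by $1+961\sum_j\phi_j^\top H_j^{-1}\phi_j$. Finally,

$$\phi_j^\top H_j^{-1}\phi_j=1-\frac{\det H_{j-1}}{\det H_j}\le\log\frac{\det H_j}{\det H_{j-1}}.$$

These logarithms sum to at most $m\log(1+KB^2/m)$, by the inequality of arithmetic and geometric means applied to the eigenvalues. $\square$

In case (b), the method stores $O(m^2)$ numbers between seasons and solves at most one convex projection problem per season. The bound involves no condition number of the features.

Theorem 4 also covers infinite nonlinear classes. Suppose that the index is realizable in a class that is covered in the supremum norm, to accuracy $1/\sqrt{\tau K}$, by $n\ge2$ admissible functions. Since $N_t\le\tau$, some member $g$ of the cover has $\mathcal E_k(g)\le1/K$ for all $k$. Using the exponentially weighted average on the cover gives regret $O(\tau\sqrt{K\log n})$, although this need not be computationally efficient.

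## 5 A MATCHING LOWER BOUND

This section shows that the dependence on $\tau$, $K$ and $|\mathcal H|$ in Proposition 7(a) is optimal. We extend the obsolescence example of Section 1 and use the hypercube method of Assouad; see Tsybakov (2009).

**Theorem 8** *Let $\tau\ge1$ and $K\ge m\ge1$. There are $2^m$ newsvendor problems with $h=b=1/2$ and independent, identically distributed seasons, whose indices form a class $\mathcal H$ of size $2^m$, with the following property. Every learning algorithm, even one that observes all demands, has*

$$\text{Regret}(K)\ge\frac{\tau\sqrt{mK}}{272}$$

*on at least one of these problems. Moreover, $\mathcal H$ is contained in a linear class of dimension $m+1$ and diameter $2\sqrt m$.*

**Proof** Let $t_0=\lceil\tau/2\rceil$ and $\rho=\sqrt{m/(32K)}\le1/2$. The problems are labeled by $v\in\{-1,1\}^m$. Each season has a type $j$ that is uniform on $\{1,\dots,m\}$, and the product starts out active. In an active period, the demand is zero with probability

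$$\omega_t=\frac{1+\rho v_j}{\tau-t+2}\ \text{ for }t\le t_0,\qquad\omega_t=0\ \text{ for }t>t_0,$$

and is one otherwise. After a zero demand, the product is obsolete and all later demands are zero. The covariate records $t$, $j$ and whether the product is active.

By (5), the index is zero in obsolete periods and equals $(1-\omega_t)/(1+\omega_t(\tau-t))$ in active periods. It is thus an admissible function of the covariate. Let $\gamma^+$ and $\gamma^-$ be its values for $v_j=1$ and $v_j=-1$. Then it equals

$$\tfrac12(\gamma^++\gamma^-)+\tfrac12(\gamma^+-\gamma^-)\,v_j.$$

This is linear in $(1,v)$, with a feature vector of norm at most one. Taking $\Theta=\{1\}\times[-1,1]^m$ proves the last claim.

Suppose that we stock $y_t$ in an active period. If $d_t=1$, then we earn $y_t/2$ and nothing is left. If $d_t=0$, then the profit over periods $t,\dots,\tau$ is at most $-(\tau-t+1)y_t/2$, with equality if we order no more. The expected contribution of this decision is therefore at most $y_t[1-\omega_t(\tau-t+2)]/2$, which equals $-\rho v_jy_t/2$ for $t\le t_0$. An optimal policy maximizes each of these contributions separately. Hence the regret in a season is at least

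$$\frac\rho2\,\mathbb E\sum_{t=1}^{t_0}\mathbf 1(\text{period }t\text{ is active})\,\big|y_t-\mathbf 1(v_j=-1)\big|. \tag{21}$$

For $t\le t_0$, we have $\tau-t+2\ge t_0+1$, so that $\omega_t\le\bar\omega:=3/(2t_0+2)$. Period $t$ is active with probability at least $(1-\bar\omega)^{t-1}$. Since $\bar\omega t_0\ge3/4$,

$$\sum_{t=1}^{t_0}(1-\bar\omega)^{t-1}\ge\frac{1-e^{-3/4}}{\bar\omega}\ge\frac{t_0+1}3\ge\frac\tau6. \tag{22}$$

Now let $v$ and $v'$ differ only in that $v_j=1$ and $v'_j=-1$. The Kullback–Leibler divergence between Bernoulli distributions with means $\omega$ and $\omega'$ is at most $(\omega-\omega')^2/[\omega'(1-\omega')]$. In period $t\le t_0$ of a season of type $j$, this is at most $16\rho^2/(\tau-t+2)$. By the chain rule, the divergence between the distributions of one fully observed season is at most $16\rho^2/m$. By Pinsker's inequality, the total variation distance between the distributions of up to $K$ seasons is at most $\sqrt{8K\rho^2/m}=1/2$.

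Fix $k$ and $t$, and condition on the event that season $k$ has type $j$ and is active in period $t$. This event is independent of the earlier seasons, and it determines the covariates and demands seen so far in season $k$. Thus $y_t$ is the same function of the earlier seasons and the algorithm's random numbers under $v$ and $v'$. Under this conditioning,

$$\mathbb E_v\{y_t\}+\mathbb E_{v'}\{1-y_t\}\ge\tfrac12.$$

The conditional expectation of $|y_t-\mathbf 1(v_j=-1)|$, averaged over all $v$, is therefore at least $1/4$. The conditioning event has probability at least $(1-\bar\omega)^{t-1}/m$ under every $v$. Summing (21) over seasons and types and using (22), the regret averaged over $v$ is at least

$$K\cdot\frac\rho2\cdot\frac\tau6\cdot\frac14=\frac{\tau\sqrt{mK}}{48\sqrt{32}}\ge\frac{\tau\sqrt{mK}}{272}.\qquad\square$$

## 6 RANDOM PRICES AND BACKLOGGED DEMANDS

The profit function (1) also covers versions of the other problems in Kunnumkal and Topaloglu (2008), with the stock bounded by one. Let $p_t$ be the purchase price in period $t$, included in $\xi_t$, and let $p_{\tau+1}$ be the salvage value. Let $h_t$ and $b_t$ be known holding and shortage costs. We assume that all of these lie in $[0,L]$ and that the prices are observed. The prices may be continuous, and may depend on each other and on the demands.

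With lost sales, the total cost is

$$\sum_{t=1}^\tau\Big\{p_t(y_t-q_t)+h_t[y_t-d_t]^++b_t[d_t-y_t]^+\Big\}-p_{\tau+1}q_{\tau+1}=\sum_{t=1}^\tau\Big\{b_td_t-\int_0^{y_t}\mu_t(u)\,du\Big\},$$

where

$$\mu_t(u)=-p_t+b_t\mathbf 1(u<d_t)+(p_{t+1}-h_t)\mathbf 1(u\ge d_t).$$

This function is nonincreasing if $b_t+h_t\ge p_{t+1}$ or $d_t=0$, and we assume that one of these holds in each period. Sales and prices reveal $\mu_t(u)$ for $u<y_t$. Taking $R_t=1/2+\mu_t/(4L)$ and $c=1/2$ gives the model of Section 3. Theorem 4 and Proposition 7 then bound the regret in cost after multiplication by $4L$.

The purchasing problem under price uncertainty is the special case in which $d_t=0$ for $t<\tau$, the holding costs are zero and $p_{\tau+1}=0$. The monotonicity condition holds automatically in this case.

With backlogged demands, we consider the policies that clear the backlog at the next ordering opportunity. Their feasible stock levels are those of Section 3. With the final inventory position settled at the price $p_{\tau+1}$, the same reduction applies with

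$$\mu_t(u)=p_{t+1}-p_t+b_t\mathbf 1(u<d_t)-h_t\mathbf 1(u\ge d_t),$$

and the benchmark is the best such policy. Backlogged demands are observed, so the covariates may now include the entire demand history.

## 7 CONCLUSIONS

We reduced multi-period inventory control with covariates and censored demands to online least-squares regression of an index. When the index is realizable, the regret per period depends only on the number of seasons and on the regret of the regression algorithm. The resulting rate is minimax optimal over finite classes, and is optimal up to a logarithmic factor over linear classes.

The proof replaces induction over the periods with inequalities along the life of a single unit. It relies on the fact that each unit can be ordered without regard to the others. Fixed ordering costs, order capacities and lost sales with positive lead times all link the units, and we do not know whether a comparable reduction holds for those problems.

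## REFERENCES

Abe, N. and Long, P. M. (1999), 'Associative reinforcement learning using linear probabilistic concepts', *International Conference on Machine Learning*.

Atsidakou, A., Caramanis, C., Gergatsouli, E., Papadigenopoulos, O. and Tzamos, C. (2022), 'Contextual Pandora's box', arXiv:2205.13114.

Bank, P. and El Karoui, N. (2004), 'A stochastic representation theorem with applications to optimization and obstacle problems', *Annals of Probability* **32**(1B), 1030–1067.

Cesa-Bianchi, N. and Lugosi, G. (2006), *Prediction, Learning, and Games*, Cambridge University Press.

Chen, X., Hu, Y. and Zhao, M. (2024), 'Landscape of policy optimization for finite horizon MDPs with general state and action', arXiv:2409.17138.

Dhankhar, H., Mishra, K. and Bodas, T. (2024), 'Tabular and deep reinforcement learning for Gittins index', arXiv:2405.01157.

Ding, J., Huh, W. T. and Rong, Y. (2024), 'Feature-based inventory control with censored demand', *Manufacturing & Service Operations Management* **26**(3).

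Foster, D. J. and Rakhlin, A. (2020), 'Beyond UCB: Optimal and efficient contextual bandits with regression oracles', *International Conference on Machine Learning*.

Gittins, J. C. (1979), 'Bandit processes and dynamic allocation indices', *Journal of the Royal Statistical Society, Series B* **41**(2), 148–177.

Han, Y., Fan, X., Zhang, J. and Zhou, Z. (2026), 'Towards optimal inventory control under censored demand: A biased sample-average approximation approach', arXiv:2609.39397.

Hazan, E., Agarwal, A. and Kale, S. (2007), 'Logarithmic regret algorithms for online convex optimization', *Machine Learning* **69**, 169–192.

Huh, W. T. and Rusmevichientong, P. (2014), 'Online sequential optimization with biased gradients: Theory and applications to censored demand', *INFORMS Journal on Computing* **26**(1), 150–159.

Kunnumkal, S. and Topaloglu, H. (2008), 'Using stochastic approximation methods to compute optimal base-stock levels in inventory control problems', *Operations Research* **56**(3), 646–664.

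Muharremoglu, A. and Tsitsiklis, J. N. (2008), 'A single-unit decomposition approach to multiechelon inventory systems', *Operations Research* **56**(5), 1089–1103.

Qin, H., Simchi-Levi, D. and Zhu, R. (2026), 'Information limits of multistage inventory control: Learning, valuation, and censoring', arXiv:2609.37380.

Tsitsiklis, J. N. and Van Roy, B. (1999), 'Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives', *IEEE Transactions on Automatic Control* **44**(10), 1840–1851.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Xie, Y., Ma, W. and Xin, L. (2024), 'VC theory for inventory policies', arXiv:2404.11509.

Zhang, M., Zhang, Y., Vrousgou, O., Luo, H. and Mineiro, P. (2023), 'Practical contextual bandits with feedback graphs', *Advances in Neural Information Processing Systems*.
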